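# PRIVATE DENSEST SUBMATRIX SELECTION: THE EXACT PRICE OF PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a factor $1+o(1)$, how dense a $k\times k$ submatrix of an $n\times n$ Gaussian matrix can be when it is selected under entry-level $\varepsilon$-differential privacy. Earlier work reached the greedy fraction $\frac{2\sqrt2}{3}$ of the optimum for $k=n^{o(1)}$ with $k\gg\log n\cdot\log(k\log n)/\varepsilon^2$, and determined the value below that threshold only up to constants. We give an $O(nk)$-time mechanism that is asymptotically optimal among private online mechanisms for every $k=o(n)$ and every $\varepsilon=o(\log(n/k))$, and we compute its value. In particular, the greedy fraction is attainable privately and online if and only if $k\min\{\varepsilon,\varepsilon^2\}\gg\log(n/k)$. We also compute the optimum over all private mechanisms. The two values coincide up to an explicit block size, about $8\log(n/k)/\varepsilon^2$ for small $\varepsilon$, and separate beyond it.

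## 1 INTRODUCTION

The densest submatrix problem, which arises in biclustering (Shabalin et al., 2009), is to choose $k$ rows and $k$ columns of a matrix $G\in\mathbb R^{n\times n}$ whose intersection has a large average. Publishing that choice leaks information about the entries. This paper asks exactly how large the average can be if the choice must be $\varepsilon$-differentially private with respect to every entry.

Let $G$ have independent standard Gaussian entries, and put $L=\log(n/k)$. For $k=n^{o(1)}$ the largest average is asymptotic to $\eta_{\rm OPT}=2\sqrt{L/k}$ (Bhamidi et al., 2017; 2026). For growing $k$, the incremental greedy procedure of Gamarnik & Li (2018) reaches $\eta_{\rm ALG}=\frac{2\sqrt2}{3}\eta_{\rm OPT}$, which Bhamidi et al. (2026) identified as the online threshold.

The private problem was introduced by Anonymous (2026), the work closest to this one. Its main theorem states that a batched private greedy mechanism reaches $(1-o(1))\eta_{\rm ALG}$ when $k=n^{o(1)}$ and, for bounded $\varepsilon$, $k\gg\log n\cdot\log(k\log n)/\varepsilon^2$. For smaller blocks it gives bounds that match up to constant factors, and it leaves the constants open.

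Our main result replaces that sufficient condition by the whole optimal tradeoff. Let $F_\varepsilon(r)$ be the largest mean of a law that has relative entropy at most $r$ from $N(0,1)$ and whose likelihood ratio varies by at most a factor $e^\varepsilon$. Define

$$V_{\rm on}=\int_0^1 2x\,F_\varepsilon\Big(\frac{L}{kx}\Big)dx,\qquad V_{\rm all}=F_\varepsilon\Big(\frac{2L}{k}\Big).\tag{1}$$

We give an $O(nk)$-time online mechanism of value $(1+o(1))V_{\rm on}$, and show that no private online mechanism does better (Theorem 3.2). This removes the factor $\log(k\log n)$ from the earlier threshold, proves that the resulting condition is necessary, and extends the range of $k$ to $o(n)$.

Our second result is that the optimum over all private mechanisms is $(1+o(1))V_{\rm all}$ (Theorem 4.2). Comparing the two formulas locates the block size at which the online restriction starts to cost something. Below that size our efficient mechanism is optimal outright. It attains the upper bound $C^*_\varepsilon$ of Anonymous (2026), which that paper suspected to be loose.

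**Table 1:** First-order guarantees at fixed $\varepsilon\le1$. The constant $D_\varepsilon\approx\varepsilon^2/8$ is defined in Section 2.3.

| | Anonymous (2026) | this paper |
|---|---|---|
| block sizes | $k=n^{o(1)}$ | $k=o(n)$ |
| $\eta_{\rm ALG}$ reached online | if $\varepsilon^2k\gg\log n\cdot\log(k\log n)$ | iff $\varepsilon^2k\gg L$ |
| $\eta_{\rm OPT}$ reached | if $\varepsilon^2k\gg(\log n)^2$ | iff $\varepsilon^2k\gg L$ |
| value for $k\le L/D_\varepsilon$ | $\Theta(\varepsilon)$, at most $C^*_\varepsilon$ | $C^*_\varepsilon$, in time $O(nk)$ |
| online value for $k\asymp L$ | up to constants | $V_{\rm on}$ |
| unrestricted value for $k\asymp L$ | up to constants | $V_{\rm all}$ |
| other entry laws reaching $\eta_{\rm ALG}$ | sub-Gaussian | finite variance |

### 1.1 Further related work

Our mechanism follows the schedule of Gamarnik & Li (2018) and makes each choice by the exponential mechanism (McSherry & Talwar, 2007). Its privacy rests on two known facts. Steps that read disjoint data compose in parallel (McSherry, 2009), and monotone scores save a factor of two in the exponent (see Durfee & Rogers, 2019).

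Clipped likelihood ratios are familiar from robust and private testing (Huber, 1965; Canonne et al., 2019). Taken alone, the entropy constraint in $F_\varepsilon$ gives the selection-bias bound of Russo & Zou (2016). The ratio constraint alone gives the bound $C^*_\varepsilon$, an instance of the dual formula for expectiles (Bellini et al., 2014).

The utility proofs are soft-covering arguments, close to the importance-sampling analysis of Chatterjee & Diaconis (2018) and the fractional-moment bound of Hayashi (2006). Strengthening a moment estimate by concentration goes back to Frieze (1990), and Hegade & Kızıldağ (2025) use it for subtensors. Our upper bounds condition on the output and expose records one at a time, as Steinke et al. (2023) do for privacy auditing.

### 1.2 Outline

Section 2 defines the model and solves the variational problem behind $F_\varepsilon$. Section 3 gives the mechanism and the main theorem. Section 4 contains the upper bounds, the unrestricted optimum and the phase diagram. Section 5 treats non-Gaussian entries. Complete proofs are in the appendices.

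## 2 PROBLEM FORMULATION

### 2.1 The densest submatrix problem

A mechanism returns $I,J\subseteq[n]$ with $|I|=|J|=k$. We write $\mathrm{Sum}=\sum_{e\in I\times J}G_e$ and $\mathrm{Ave}=\mathrm{Sum}/k^2$. Unless stated otherwise, the entries are independent copies of $X\sim N(0,1)$. Both $k$ and $\varepsilon>0$ may depend on $n$, and $1\le k=o(n)$, so $L\to\infty$. In this range a union bound shows that the non-private optimum is at most $(1+o(1))\eta_{\rm OPT}$ with probability tending to one (whp). Set

$$m=\lfloor n/k\rfloor,\qquad \bar\varepsilon=\min\{\varepsilon,\varepsilon^2\},\qquad \zeta=\Big(\frac{2+\varepsilon}{L}\Big)^{1/3}.$$

Thus $\zeta\to0$ exactly when $\varepsilon=o(L)$. Statements involving $\zeta$ assume $\zeta\le\frac14$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Differential privacy and online mechanisms

**Definition 2.1** (Entry-level privacy). A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in S]\le e^\varepsilon\Pr[\mathcal A(G')\in S]+\delta$ for every set $S$ and all real matrices $G,G'$ differing in one entry. It is $\varepsilon$-DP if this holds with $\delta=0$.

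**Definition 2.2** (Online mechanisms). A mechanism works in *rounds of size $h$* if, in each round, it adaptively reads any entries it likes and then irrevocably adds at most $h$ rows and columns in total to its block. An entry that joins the block in a round must not have been read in an earlier round. The mechanism is *online* if $h=1$ or $h=o(k)$.

Computation is unlimited. Privacy is required only of the final pair $(I,J)$, so the order of the choices may stay secret. The class contains the greedy procedure and the batched mechanism of Anonymous (2026) with a growing number of batches.

The freshness rule is the no-look-ahead condition of Gamarnik et al. (2025). Some such rule is needed, since otherwise one could search the leading $m\times m$ corner exhaustively and announce the answer piece by piece. Bhamidi et al. (2026) phrase their definition in terms of the corner of $G$ visible at each stage. Our mechanism meets that requirement too, while our upper bounds refer to Definition 2.2.

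### 2.3 The optimal weights

Let $\mathcal W_\varepsilon$ be the set of measurable $w:\mathbb R\to(0,\infty)$ with $\mathbb Ew(X)=1$ and $\sup w\le e^\varepsilon\inf w$. Put

$$\mu(w)=\mathbb E[Xw(X)],\qquad D(w)=\mathbb E[w(X)\log w(X)],$$

$$F(r)=F_\varepsilon(r)=\sup\{\mu(w):w\in\mathcal W_\varepsilon,\ D(w)\le r\},\qquad C^*_\varepsilon=\sup_{w\in\mathcal W_\varepsilon}\mu(w).$$

The maximizers form a one-parameter family. For $\beta\ge0$, let $a$ and $b=a+\varepsilon\beta$ solve

$$e^\varepsilon\,\mathbb E(X-b)_+=\mathbb E(a-X)_+.\tag{2}$$

Let $\chi_\beta$ equal $0$ on $(-\infty,a]$ and $\varepsilon$ on $(b,\infty)$, interpolating linearly in between. Put $v_\beta=e^{\chi_\beta}/\mathbb Ee^{\chi_\beta(X)}$. Then $v_0$ is a step function, and we define $D_\varepsilon=D(v_0)$.

For $r\ge D_\varepsilon$ let $\beta_r=0$. For $0<r<D_\varepsilon$ let $\beta_r$ be the least solution of $D(v_\beta)=r$. Finally let $w_r=v_{\beta_r}$ and, with the corresponding $a$ and $b$, let $R_r(x)=(x-b)_+-(a-x)_+$.

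**Lemma 2.3** (Optimal weights, proved in Appendix A). *These objects are well defined. For every $r>0$ we have $D(w_r)=\min\{r,D_\varepsilon\}$, $\mu(w_r)=F(r)$ and $\beta_r\le F(r)/r$. Moreover*

$$x=F(r)+\beta_r\big(\log w_r(x)-r\big)+R_r(x)\qquad(x\in\mathbb R),\tag{3}$$

*and $\mathbb E[v(X)R_r(X)]\le0$ for every $v\in\mathcal W_\varepsilon$.*

In particular a step function attains $C^*_\varepsilon$. So this is the constant of Anonymous (2026), which is defined there as a supremum over step functions.

**Lemma 2.4** (Properties of $F$, proved in Appendix A).

*(a) $F$ is concave and nondecreasing, and $F(r)/r$ is nonincreasing. Also $F(r)=C^*_\varepsilon$ if and only if $r\ge D_\varepsilon$.*

*(b) $0<D_\varepsilon\le\min\{\varepsilon,\varepsilon^2/8\}$, and $D_\varepsilon\sim\varepsilon^2/8$ as $\varepsilon\to0$.*

*(c) $c\sqrt{\min\{r,\bar\varepsilon\}}\le F(r)\le\sqrt{2\min\{r,\bar\varepsilon\}}$, and $F(r)\ge\big(1-2e^{-\bar\varepsilon/(64r)}\big)\sqrt{2r}$.*

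## 3 THE TILTED GREEDY MECHANISM

### 3.1 Warm-up: one selection

Choosing one of $m$ candidates can convey about $L$ nats. If each candidate has $s$ entries, this suffices to tilt all of them by any weight with $D(w)$ slightly below $L/s$.

**Lemma 3.1** (One selection, proved in Appendix B). *Let $w\in\mathcal W_\varepsilon$ be nondecreasing, with $sD(w)\le(1-2\zeta)L$. From an $s\times m$ array of independent copies of $X$, choose column $j$ with probability proportional to $\prod_{i\le s}w(X_{ij})$. The expected sum of the chosen column is at least $(1-C\zeta)_+\,s\mu(w)$. This holds for any integrable mean-zero $X$, with $\mathcal W_\varepsilon,\mu,D$ defined from its law.*

### 3.2 The mechanism

Let $Q_s=\{(s-1)m+1,\dots,sm\}$ for $s\in[k]$. Write $w^{(s)}$ for the weight $w_r$ with $r=(1-2\zeta)L/s$. Empty products equal $1$.

> **Algorithm 1** $\mathcal M_{\rm TG}$: tilted greedy mechanism
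>
> For $s=1,\dots,k$:
>
> 1. Draw a row $i_s\in Q_s$ with $\Pr[i_s=i]\propto\prod_{u<s}w^{(s-1)}(G_{i,j_u})$.
> 2. Draw a column $j_s\in Q_s$ with $\Pr[j_s=j]\propto\prod_{u\le s}w^{(s)}(G_{i_u,j})$.
>
> Return $I=\{i_1,\dots,i_k\}$ and $J=\{j_1,\dots,j_k\}$.

The parameters of the weights do not depend on $G$ and can be tabulated in advance. Running time counts real arithmetic operations given that table.

### 3.3 Main result

**Theorem 3.2** (Exact online value, proved in Appendix D). *Let $k=o(n)$ and $\varepsilon=o(L)$. Then $\mathcal M_{\rm TG}$ is online, is $\varepsilon$-DP on all real inputs, runs in time $O(nk)$, and satisfies*

$$\mathbb E[\mathrm{Ave}]=(1+o(1))\,V_{\rm on}.$$

*Every online $\varepsilon$-DP mechanism satisfies $\mathbb E[\mathrm{Ave}]\le(1+o(1))V_{\rm on}$. If $k\min\{1,\varepsilon\}\to\infty$, both statements also hold whp for $\mathrm{Ave}$ itself.*

The next corollary is the sharp form of Theorem 3.2 of Anonymous (2026). It places no upper limit on the budget.

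**Corollary 3.3** (When privacy is free, proved in Appendix D). *Let $k\to\infty$ and $k=o(n)$. An online $\varepsilon$-DP mechanism can reach $(\frac{2\sqrt2}{3}-o(1))\eta_{\rm OPT}$, whp or in expectation, if and only if*

$$\frac{k\min\{\varepsilon,\varepsilon^2\}}{\log(n/k)}\longrightarrow\infty.$$

*In that case $\mathcal M_{\rm TG}$ with budget $\min\{\varepsilon,L/\sqrt k\}$ reaches it in both senses.*

The lower bound also has a finite-size form.

**Proposition 3.4** (Rate for Theorem 3.2, proved in Appendix B). *$\mathcal M_{\rm TG}$ is $\varepsilon$-DP, works in rounds of size $1$, runs in time $O(nk)$, and has $\mathbb E[\mathrm{Ave}]\ge(1-C\zeta)V_{\rm on}$.*

### 3.4 Why tilting

Each entry can influence only one step of Algorithm 1, and that step is fixed in advance. Every step may therefore spend the full budget, so batching is unnecessary.

Anonymous (2026) bounds the loss from clipping by an absolute error per entry. Making that error small compared with $\eta_{\rm OPT}$ is what leads to a clipping level of order $\sqrt{\log(k\log n)}$. Lemma 3.1 instead estimates the unclipped sum directly, with a relative error. The clipping window can then be chosen optimally at each step. It is a single threshold while $s\le(1-2\zeta)L/D_\varepsilon$, and an interval afterwards.

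A step against $s$ indices earns about $g(s):=sF(L/s)$, where $g(0):=0$. Adding the row and column steps gives about $2\int_0^kg(s)\,ds=k^2V_{\rm on}$.

## 4 DP BOUNDS AND THE UNRESTRICTED OPTIMUM

### 4.1 The upper bounds

Identity (3) splits an entry into three parts. The first sums to the claimed value. The second is a log-likelihood ratio, which is limited by the number of available choices. Privacy forces the third to have nonpositive conditional mean given the output.

**Theorem 4.1** (Upper bounds, proved in Appendix C).

*(a) Every $(\varepsilon,\delta)$-DP mechanism has $\mathbb E[\mathrm{Ave}]\le(1+2/L)V_{\rm all}+\delta n^2/k^2$.*

*(b) Every $\varepsilon$-DP mechanism has $\mathbb E(\mathrm{Ave}-V_{\rm all})_+\le2V_{\rm all}/L+C\sqrt{1+\varepsilon}/k$.*

*(c) If $k>L/D_\varepsilon$, every $\varepsilon$-DP mechanism working in rounds of size $h$ has $\mathbb E(\mathrm{Ave}-V_{\rm on})_+\le(h/k+C\zeta)V_{\rm on}$.*

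### 4.2 The full-space mechanism

The first two bounds are matched by drawing a whole block at once, with probability proportional to the product of the weights of its entries. We do not know how to make this draw efficiently.

**Theorem 4.2** (Exact unrestricted value, proved in Appendix E). *Let $k=o(n)$ and $\varepsilon=o(L)$. The supremum of $\mathbb E[\mathrm{Ave}]$ over all $\varepsilon$-DP mechanisms is $(1+o(1))V_{\rm all}$. If $k\min\{1,\varepsilon\}\to\infty$, this is also the largest value attainable whp.*

By Theorem 4.1(a), the optimal expected value is the same under $(\varepsilon,\delta)$-DP whenever $\delta=o(V_{\rm all}k^2/n^2)$.

### 4.3 The phase diagram

**Corollary 4.3** (Phase diagram, proved in Appendix D). *There are three regimes:*

$$\begin{aligned}
V_{\rm on}=V_{\rm all}=C^*_\varepsilon&\qquad\text{if }k\le L/D_\varepsilon,\\
V_{\rm on}<V_{\rm all}=C^*_\varepsilon&\qquad\text{if }L/D_\varepsilon<k\le2L/D_\varepsilon,\\
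V_{\rm on}<V_{\rm all}<C^*_\varepsilon&\qquad\text{if }k>2L/D_\varepsilon.
\end{aligned}$$

*If $\rho:=k\bar\varepsilon/L\ge1$, then*

$$\tfrac14\rho^{-3/2}\le1-\frac{V_{\rm on}}{\eta_{\rm ALG}}\le C\rho^{-3/2},\qquad 0\le1-\frac{V_{\rm all}}{\eta_{\rm OPT}}\le2e^{-\rho/128}.\tag{4}$$

*For fixed $\varepsilon$, $V_{\rm all}/\eta_{\rm OPT}\to1$ if and only if $k/L\to\infty$.*

At fixed $\varepsilon$ both values depend only on $k/L$, so the strict inequalities are constant-factor gaps. For example, $C^*_1\approx0.398$ and $D_1\approx0.123$, which puts the transitions near $k=8.1L$ and $k=16.2L$. The earlier small-block guarantee at $\varepsilon=1$ was $\sqrt{2/\pi}\tanh(1/4)\approx0.195$.

## 5 ENTRIES WITH FINITE VARIANCE

Lemma 3.1 needs no tail assumption, so the improved threshold extends beyond the sub-Gaussian laws treated by Anonymous (2026).

**Theorem 5.1** (Finite variance, proved in Appendix F). *Let the entries be independent with a fixed law of mean $0$ and variance $1$. Suppose $k=o(n)$ and $k\min\{1,\varepsilon^2\}/L\to\infty$. For every fixed $\xi>0$ and all large $n$, Algorithm 1 with suitable weights is $\varepsilon$-DP and reaches $(1-\xi)\eta_{\rm ALG}$, both in expectation and whp.*

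## 6 CONCLUSION

One concave function governs private submatrix selection. The unrestricted value is $F_\varepsilon$ evaluated at the average information per entry. The online value is the average of $F_\varepsilon$ over the information available when each entry is chosen. The difference between them is the gap in Jensen's inequality. For $k>L/D_\varepsilon$ we have not shown that $V_{\rm on}$ is optimal among all polynomial-time mechanisms. That question is the private counterpart of the conjecture of Bhamidi et al. (2026).

## A PRELIMINARY RESULTS

### A.1 Standard tools

We omit the argument $X$ inside expectations. The first three facts below are in Boucheron et al. (2013), and the fourth is in Vershynin (2018, Sections 2.5–2.6).

- *Entropy inequality.* If $q\ge0$ and $\mathbb Eq=1$, then $\mathbb E[qf]\le\mathbb E[q\log q]+\log\mathbb Ee^f$.
- *Gaussian log-Sobolev inequality.* If $v>0$ is Lipschitz and $\mathbb Ev=1$, then $D(v)\le\frac12\mathbb E[(v')^2/v]$.
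- *Bounded differences.* If $f$ is a function of $N$ independent variables, each of which can change it by at most $\varepsilon$, then $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le N\varepsilon^2\lambda^2/8$.
- *Sub-Gaussian bound.* If $\mathbb Ee^{Y^2/\sigma^2}\le2$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{C\sigma^2\lambda^2}$.

Every $w\in\mathcal W_\varepsilon$ takes values in $[e^{-\varepsilon},e^\varepsilon]$ and satisfies

$$\mathbb E[w\log^2w]\le(2+\varepsilon)D(w).\tag{5}$$

Indeed, $e^{-u}-1+u$ is at least $u^2/2$ for $u\le0$. For $u\ge0$ it is at least $u^2/(2+u)$, because $e^{-u}\ge(2-u)/(2+u)$. Put $u=\log w\le\varepsilon$, multiply by $w$, and take expectations.

Since $\log m\ge L-1$ and $L\ge2\zeta^{-3}$, we also have

$$\log m\ge L/2,\qquad(1-2\zeta)L\le(1-\zeta)\log m.\tag{6}$$

**Lemma A.1** (Product weights are private). *Let each of finitely many candidates $o$ have a fixed set $E_o$ of matrix positions. Let $w>0$ satisfy $\sup w\le e^\varepsilon\inf w$. Drawing $o$ with probability proportional to $\prod_{e\in E_o}w(G_e)$ is $\varepsilon$-DP.*

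*Proof.* Changing one entry multiplies some of the products by a common factor $z\in[e^{-\varepsilon},e^\varepsilon]$ and fixes the others. Their sum is multiplied by a number between $1$ and $z$. So each probability is multiplied by a number between $1/z$ and $z$. □

### A.2 Proof of Lemma 2.3

The left side of (2) minus the right side is continuous in $(a,\beta)$. As a function of $a$ it decreases strictly from $+\infty$ to $-\infty$. So $a$ is unique and continuous in $\beta$. By dominated convergence, $D(v_\beta)$ is continuous on $[0,\infty)$.

Fix $\beta$ and let $R(x)=(x-b)_+-(a-x)_+$. For $v\in\mathcal W_\varepsilon$,

$$\mathbb E[vR]\le(\inf v)\big(e^\varepsilon\,\mathbb E(X-b)_+-\mathbb E(a-X)_+\big)=0,\tag{7}$$

with equality for $v=v_\beta$. Since $x=a+\beta\chi_\beta(x)+R(x)$, the function $x-\beta\log v_\beta(x)-R(x)$ is constant. Integrating against $v_\beta$ identifies the constant:

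$$x=\mu(v_\beta)+\beta\big(\log v_\beta(x)-D(v_\beta)\big)+R(x).\tag{8}$$

Now integrate against any $v\in\mathcal W_\varepsilon$. The entropy inequality gives $\mathbb E[v\log v_\beta]\le D(v)$, so

$$\mu(v)\le\mu(v_\beta)+\beta\big(D(v)-D(v_\beta)\big).\tag{9}$$

Taking $v=1$ gives $\beta D(v_\beta)\le\mu(v_\beta)\le C^*_\varepsilon<\infty$. Hence $D(v_\beta)\to0$ as $\beta\to\infty$, and $\beta_r$ exists by continuity.

In both cases of the definition, $\beta_rD(w_r)=\beta_rr$. So (9) gives $F(r)=\mu(w_r)$, the choice $v=1$ gives $\beta_rr\le F(r)$, and (8) becomes (3). □

### A.3 Proof of Lemma 2.4

(a) The set $\mathcal W_\varepsilon$ is convex, $D$ is convex and $\mu$ is linear. So $F$ is concave and nondecreasing, with $F(0)=0$. It follows that $F(r)/r$ is nonincreasing.

At $\beta=0$, (8) gives $\mu(v)=\mu(v_0)+\mathbb E[vR]$. Equality in (7) then forces $v=\inf v$ below $a$ and $v=e^\varepsilon\inf v$ above $a$, almost everywhere. Thus $v_0$ is the only maximizer of $\mu$. The supremum defining $F(r)$ is attained, so $F(r)=C^*_\varepsilon$ exactly when $r\ge D(v_0)$.

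(b) The weight $v_0$ is nonconstant and at most $e^\varepsilon$, so $0<D_\varepsilon\le\varepsilon$. With $\Lambda(u)=\log\mathbb Ee^{u\chi_0}$,

$$D_\varepsilon=\Lambda'(1)-\Lambda(1)=\int_0^1u\Lambda''(u)\,du.$$

Here $\Lambda''(u)$ is the variance of a $\{0,\varepsilon\}$-valued variable, so it is at most $\varepsilon^2/4$. As $\varepsilon\to0$, (2) gives $a\to0$, so $\Lambda''\sim\varepsilon^2/4$ uniformly on $[0,1]$.

(c) The entropy inequality gives $\lambda\mu(w)\le D(w)+\lambda^2/2$ for all $\lambda$, so $\mu(w)\le\sqrt{2D(w)}$. Since $D(w_r)\le\min\{r,\bar\varepsilon\}$, the upper bound follows.

The last inequality is trivial unless $\bar\varepsilon\ge8r$, so assume this. Put $\lambda=\sqrt{2r}$ and $\theta=\varepsilon/(2\lambda)$, so that $\lambda\le\theta/2$. Let $v\in\mathcal W_\varepsilon$ be proportional to $\exp(\lambda\max\{-\theta,\min\{\theta,x\}\})$, and let $p=\mathbb E[v\mathbf 1_{|X|<\theta}]$. Gaussian integration by parts gives $\mu(v)=\mathbb Ev'=\lambda p$. The log-Sobolev inequality gives $D(v)\le\lambda^2/2=r$.

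Since $v$ is nondecreasing and $v(x)e^{-\lambda x}$ is nonincreasing, the law with density $v$ lies stochastically between $N(0,1)$ and $N(\lambda,1)$. Therefore

$$1-p\le2\Pr[X>\theta/2]\le e^{-\theta^2/8}=e^{-\varepsilon^2/(64r)},$$

which proves the last inequality. Applying it at $\min\{r,\bar\varepsilon/100\}$ and using monotonicity proves the first. □

By (a), $g(s)=sF(L/s)$ is nondecreasing, and it is linear on $[0,L/D_\varepsilon]$. It is concave, being the perspective of a concave function. We will also use

$$\min\{V_{\rm on},V_{\rm all}\}\ge F(L/k)=g(k)/k\ge c\sqrt{\min\{L/k,\bar\varepsilon\}}.\tag{10}$$

## B PROOFS FOR THE TILTED GREEDY MECHANISM

### B.1 Proof of Lemma 3.1

Let $W_j=\prod_iw(X_{ij})$, $U=\prod_{i\ge2}w(X_{i1})$ and $T=\sum_{j\ge2}W_j$. The variables $X=X_{11}$, $U$ and $T$ are independent. By symmetry the expected selected sum is $sm\,\mathbb E[Xf(X)]$, where $f(x)=w(x)U/(w(x)U+T)$.

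*The effect of one entry.* Let $X'$ be a further independent copy of $X$. Since $\mathbb EX=0$,

$$\mathbb E[Xf(X)]=\frac12\,\mathbb E\left[\frac{(X-X')(w(X)-w(X'))\,UT}{(w(X)U+T)(w(X')U+T)}\right]\ge\mu(w)\,\mathbb E\frac{UT}{(e^\varepsilon U+T)^2}.$$

The inequality uses $w\le e^\varepsilon$ and the fact that the numerator is nonnegative, which also shows $\mu(w)\ge0$. It remains to prove

$$\mathbb E\frac{mUT}{(e^\varepsilon U+T)^2}\ge1-C\zeta.\tag{11}$$

For this we may assume $\zeta\le1/64$.

*Truncation.* Put $y=m^{1-\zeta/2}$. By (6),

$$e^\varepsilon y/m\le e^{\zeta^3L-\zeta L/4}\le e^{-\zeta L/8}\le e^{-1/(4\zeta^2)}\le\zeta.$$

Let $P$ be a product of at most $s$ independent copies of $w(X)$. Under the law with density $P$, the factors remain independent. There $\log P$ has mean at most $sD(w)\le(1-\zeta)\log m$, and by (5) its variance is at most $(2+\varepsilon)\log m$. Chebyshev's inequality gives

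$$\mathbb E[P\mathbf 1_{P>y}]\le\frac{4(2+\varepsilon)}{\zeta^2\log m}\le8\zeta.$$

*The competing columns.* The sum $\sum_{j\ge2}W_j\mathbf 1_{W_j\le y}$ has mean at least $(m-1)(1-8\zeta)\ge3m/4$ and variance at most $my$. Hence $\Pr[T<m/2]\le16y/m\le16\zeta$. Since $\mathbb ET\le m$, Cauchy–Schwarz gives

$$\mathbb E\big[(m/T)\mathbf 1_{T\ge m/2}\big]\ge\Pr[T\ge m/2]^2\ge(1-16\zeta)^2.$$

*Combining.* On $\{U\le y,\ T\ge m/2\}$ we have $e^\varepsilon U\le2\zeta T$. By independence, the left side of (11) is at least $(1-8\zeta)(1-16\zeta)^2(1+2\zeta)^{-2}$. □

### B.2 Proof of Proposition 3.4

*Privacy and running time.* An entry in $Q_p\times Q_q$ can be read only by row step $p$ if $p>q$, and only by column step $q$ if $p\le q$. Other entries are never read. The probability of a given sequence $(i_1,j_1,\dots,i_k,j_k)$ is a product of $2k$ conditional probabilities. Changing one entry affects at most one of them, by a factor of at most $e^\varepsilon$ (Lemma A.1). So the mechanism is $\varepsilon$-DP.

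Each entry of the block is read only in the step at which it joins, so the steps are rounds of size $1$. Stage $s$ reads only the leading $sm\times sm$ corner. Each step costs $O(mk)=O(n)$ operations.

*Utility.* Given the past, each step sees a fresh array of independent Gaussians. By Lemmas 3.1 and 2.4(a), a step against $s\ge1$ indices earns in expectation at least

$$(1-C\zeta)_+\,sF\big((1-2\zeta)L/s\big)\ge(1-C\zeta)_+(1-2\zeta)\,g(s).$$

The row steps have $s=0,\dots,k-1$ and the column steps have $s=1,\dots,k$. The values $g(s)$ therefore add up to $\Sigma=2\sum_{s=1}^kg(s)-g(k)$.

If $k\le L/D_\varepsilon$, then $g$ is linear on $[0,k]$ and $\Sigma=2\int_0^kg=k^2V_{\rm on}$. Otherwise $1/k<\varepsilon/L\le\zeta$. Monotonicity of $g$ and (10) then give $\Sigma\ge2\int_0^kg-g(k)\ge(1-\zeta)k^2V_{\rm on}$. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 Conditioning on the output

**Lemma C.1** (Remainders). *Fix an output $o=(I,J)$ of positive probability under an $\varepsilon$-DP mechanism.*

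*(a) Given $o$ and any set of other entries, $G_e$ has a density in $\mathcal W_\varepsilon$ relative to its original law.*

*(b) $\mathbb E[G_e^2\mid o]\le4\varepsilon+2$.*

*(c) For any $M$ fixed assignments $e\mapsto r_e>0$ on $I\times J$,*

$$\mathbb E\Big[\max\Big(\sum_{e\in I\times J}R_{r_e}(G_e)\Big)_+\ \Big|\ o\Big]\le Ck\sqrt{(1+\varepsilon)\log(2M)},$$

*where the maximum is over the assignments.*

*Proof.* By Bayes' rule and independence, the density in (a) is proportional to $\Pr[o\mid G]$ integrated over the unexposed entries other than $G_e$. The ratio bound $e^\varepsilon$ survives this integration.

For $v\in\mathcal W_\varepsilon$ we have $\mathbb E[ve^{X^2/4}]\le\sqrt2e^\varepsilon$. Jensen's inequality gives (b), and also $\mathbb E[ve^{X^2/(8+8\varepsilon)}]\le2$. Now $|R_r(x)-R_r(0)|\le|x|$ and $\mathbb E[vR_r]\le0$. So the sub-Gaussian bound gives $\mathbb E[ve^{\lambda R_r}]\le e^{C(1+\varepsilon)\lambda^2}$ for $\lambda\ge0$.

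Expose the entries of $I\times J$ one at a time and apply (a). Each sum in (c) then has conditional moment generating function at most $e^{C(1+\varepsilon)\lambda^2k^2}$ for $\lambda\geq0$. By Jensen's inequality the left side of (c) is at most $\lambda^{-1}\log(2M)+C(1+\varepsilon)\lambda k^2$. Optimize over $\lambda>0$. □

### C.2 Decomposition by rounds

Consider a mechanism with at most $K$ rounds that obeys the freshness rule. Suppose round $t$ adds $d_t$ indices and $N_t$ entries. Put $s_t=N_t/d_t$, or $s_t=0$ if $N_t=0$. Each new index brings at most $k$ entries, so $s_t\le k$. For an entry $e$ that joins in round $t$, put $r_e=L/s_t$.

**Lemma C.2** (Decomposition). *There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le2Kk\,g(k)/L$ such that*

$$\mathrm{Sum}\le\sum_td_tg(s_t)+\Xi+\sum_{e\in I\times J}R_{r_e}(G_e).$$

*Proof.* Let $W_t$ be the product of $w_{r_e}(G_e)$ over the entries that join in round $t$. Sum (3) over those entries. The first term contributes $d_tg(s_t)$. The second contributes $\beta_{L/s_t}(\log W_t-d_tL)$, and $0\le\beta_{L/s_t}\le g(s_t)/L\le g(k)/L$. So we may take

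$$\Xi=\frac{g(k)}L\sum_t(\log W_t-d_tL)_+.$$

Condition on the internal randomness and on everything read before round $t$. The unread entries are still independent standard Gaussians. Call a set $S$ of new rows and columns *admissible* if all $N(S)$ entries it would add are unread. Let $W(S)$ be the product of $w_{|S|L/N(S)}(G_e)$ over those entries, with $W(S)=1$ if there are none. Each $W(S)$ has conditional mean $1$.

Let $Y=\sum_Se^{-L|S|}W(S)$, summed over admissible sets. Its conditional mean is at most $(1+k/n)^{2n}\le e^{2k}$. The empty set and the set actually chosen are both admissible, so $(\log W_t-d_tL)_+\le\log Y$. Jensen's inequality gives $\mathbb E\log Y\le2k$. □

**Lemma C.3** (Balanced growth is best). *If every $d_t\le H$, then $\sum_td_tg(s_t)\le(1+\frac H{2k})k^2V_{\rm on}$.*

*Proof.* On $[0,k]$ we have $g(s)=\int_{(0,k]}\min\{s,u\}\,\nu(du)$, where $\nu$ is the nonnegative measure whose mass on $[u,k]$ is the left derivative of $g$ at $u$. Also $2\int_0^k\min\{s,u\}\,ds=2ku-u^2$. It therefore suffices to show, for $0<u\le k$, that

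$$\sum_t\min\{N_t,ud_t\}\le\Big(1+\frac H{2k}\Big)(2ku-u^2).\tag{12}$$

Consider the first round after which the block has at least $2u$ indices, and let $2z$ be their number. Then $0\le z-u\le H/2$, and the block has at most $z^2$ entries. Use $N_t$ up to that round and $ud_t$ afterwards. This bounds the left side of (12) by

$$z^2+u(2k-2z)=2ku-u^2+(z-u)^2.$$

The left side is also at most $2ku$. Its excess over $2ku-u^2$ is thus at most $\min\{u,H/2\}^2\le uH/2$. Since $2ku-u^2\ge ku$, (12) follows. □

### C.3 Proof of Theorem 4.1

*Parts (a) and (b).* Any mechanism can be viewed as having one round, with $d_1=2k$, $N_1=k^2$ and $r=2L/k$. Lemma C.2 and (10) give

$$\mathrm{Sum}\le k^2V_{\rm all}+\Xi+\sum_{e\in I\times J}R_r(G_e),\qquad\mathbb E\Xi\le2k^2V_{\rm all}/L.$$

Lemma C.1(c) with $M=1$ proves (b).

For (a), let $p_e(x)=\Pr[e\in I\times J\mid G_e=x]$. Privacy gives $\sup p_e\le e^\varepsilon\inf p_e+\delta$. By (2), $\mathbb E[p_eR_r]\le\delta\,\mathbb E(X-b)_+$. We have $b\ge0$, since $a\le b<0$ would give $\mathbb E(X-b)_+>\mathbb E(a-X)_+$, contrary to (2). So $\mathbb E[p_eR_r]\le\delta$. Summing over the $n^2$ positions proves (a).

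*Part (c).* Merging consecutive rounds preserves the freshness rule. Let $h'=\max\{h,\zeta k\}$. End a merged round as soon as it has added at least $h'$ indices or the block is complete. This gives at most $K=\lceil2/\zeta\rceil$ rounds, each of size at most $2h'$. We bound the three terms of Lemma C.2.

By Lemma C.3, the first is at most $(1+h/k+\zeta)k^2V_{\rm on}$. By (10), the second has mean at most $2Kk^2V_{\rm on}/L\le C\zeta k^2V_{\rm on}$.

In the third, the assignment $e\mapsto r_e$ need not be determined by the output. It is determined once each of the $2k$ output indices is labeled by its round. So for each output it belongs to a fixed list of at most $K^{2k}$ assignments. By Lemma C.1(c), the positive part of the third term has mean at most

$$Ck\sqrt{(1+\varepsilon)k\log K}\le Ck^2\sqrt{\zeta^3\log(3/\zeta)}\,\sqrt{L/k}\le C\zeta k^2\sqrt{L/k}.$$

Finally $L/k<D_\varepsilon\le\bar\varepsilon$, so (10) gives $\sqrt{L/k}\le CV_{\rm on}$. □

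## D PROOFS OF THE MAIN THEOREM AND ITS COROLLARIES

*Proof of Theorem 3.2.* Proposition 3.4 gives the properties of the mechanism and the lower bound in expectation.

If $k\le L/D_\varepsilon$, then $V_{\rm on}=V_{\rm all}=C^*_\varepsilon$ by Lemma 2.4(a), and we apply Theorem 4.1(a) and (b). Otherwise $k>L/\varepsilon\ge\zeta^{-3}$, so $h/k\to0$ for an online mechanism, and we apply Theorem 4.1(c). In both cases the upper bound in expectation follows.

Now suppose $k\min\{1,\varepsilon\}\to\infty$. By (10),

$$\frac{k^2F(L/k)^2}{1+\varepsilon}\ge c\,\frac{\min\{kL,k^2\bar\varepsilon\}}{1+\varepsilon}\longrightarrow\infty.\tag{13}$$

So in both cases $\mathbb E(\mathrm{Ave}-V_{\rm on})_+=o(V_{\rm on})$ for every online private mechanism. For $\mathcal M_{\rm TG}$ it follows that

$$\mathbb E|\mathrm{Ave}-V_{\rm on}|=2\,\mathbb E(\mathrm{Ave}-V_{\rm on})_+-\mathbb E[\mathrm{Ave}-V_{\rm on}]=o(V_{\rm on}).\tag{14}$$

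Markov's inequality gives both whp statements. □

*Proof of Corollary 4.3.* If $x$ has density $2x$ on $(0,1)$, then $L/(kx)$ has mean $2L/k$ and support $[L/k,\infty)$. Jensen's inequality gives $V_{\rm on}\le V_{\rm all}$, with equality exactly when $F$ is affine on that support. A bounded affine function on a half-line is constant. Lemma 2.4(a) now gives the three regimes.

By Lemma 2.4(c),

$$\int_0^12\sqrt x\,\big(1-2e^{-\rho x/64}\big)dx\le\frac{V_{\rm on}}{\sqrt{2L/k}}\le\int_0^12x\min\{x^{-1/2},\sqrt\rho\}\,dx.$$

The left side is at least $\frac43-C\rho^{-3/2}$, and the right side equals $\frac43-\frac13\rho^{-3/2}$. Since $\eta_{\rm ALG}=\frac43\sqrt{2L/k}$, this is the first half of (4). The second half is Lemma 2.4(c) at $r=2L/k$.

For the last claim, fix $\varepsilon$. The quantity $D(w_r)-\mu(w_r)^2/2$ is the relative entropy of the law with density $w_r$ from $N(\mu(w_r),1)$. It is positive because $w_r$ is bounded and nonconstant. So the continuous function $F(r)/\sqrt{2r}$ is below $1$ for all $r>0$. It tends to $0$ as $r\to\infty$ and to $1$ as $r\to0$, which proves the claim. □

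*Proof of Corollary 3.3.* Suppose $k\bar\varepsilon/L\to\infty$, and let $\varepsilon'=\min\{\varepsilon,L/\sqrt k\}=o(L)$. Then

$$\frac{k\min\{\varepsilon',\varepsilon'^2\}}L=\min\Big\{\frac{k\bar\varepsilon}L,\sqrt k,L\Big\}\to\infty.$$

In particular $k\min\{1,\varepsilon'\}\to\infty$. Theorem 3.2 and (4), applied at budget $\varepsilon'$, prove sufficiency.

Conversely, suppose $k\bar\varepsilon\le\rho L$ along a subsequence, for a constant $\rho\ge1$. Enlarging $\varepsilon$ only enlarges the class of mechanisms, so we may assume equality. Then $\varepsilon=\max\{\rho L/k,\sqrt{\rho L/k}\}=o(L)$ and $k\min\{1,\varepsilon\}\to\infty$. By Theorem 3.2 and (4), every online private mechanism has value at most $(1-\frac14\rho^{-3/2}+o(1))\eta_{\rm ALG}$ along the subsequence, both whp and in expectation. □

## E THE FULL-SPACE MECHANISM

Let $\Omega$ be the set of $m^{2k}$ blocks having one row and one column in each $Q_s$. Given a weight $w$, put

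$$W(o)=\prod_{e\in o}w(G_e),\qquad Z=|\Omega|^{-1}\sum_{o\in\Omega}W(o).$$

The mechanism $\mathcal M_w$ returns $o$ with probability $W(o)/(|\Omega|Z)$. Lemma A.1 gives its privacy.

We use the following count twice. For $A,B\subseteq[k]$, a uniform block of $\Omega$ agrees with a fixed block in exactly the row groups $A$ and the column groups $B$ with probability at most $m^{-|A|-|B|}$. Also $2|A||B|\le k(|A|+|B|)$.

**Lemma E.1** (Bounded budgets). *Let $\varepsilon=O(1)$ and $\varepsilon\le L/\sqrt k$. For $w=w_r$ with $r=(1-3\zeta)2L/k$, the mechanism $\mathcal M_w$ has $\mathbb E[\mathrm{Ave}]\ge(1-3\zeta)V_{\rm all}-o(\sqrt{L/k})$.*

*Proof. Step 1: the planted law.* Fix $o_0\in\Omega$, and let $\tilde P$ be the product law with density $W(o_0)$. By symmetry, $\Delta:=\mathbb E[Z\log Z]=\tilde{\mathbb E}\log Z$. Jensen's inequality gives $\Delta\ge0$.

Put $\gamma=\zeta/(2+\varepsilon)$. Using $e^u\le1+u+u^2$ for $u\le1$, then (5) and (6),

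$$\mathbb Ew^{1+\gamma}\le1+\gamma(1+\zeta)D(w)\le m^{2\gamma(1-\zeta)/k}.$$

Let $W_{A,B}$ be the product of the weights in the part of $o_0$ indexed by $A\times B$. Averaging over the entries outside $o_0$ gives

$$\tilde{\mathbb E}[Z\mid G_{o_0}]\le\sum_{A,B}m^{-|A|-|B|}W_{A,B}.$$

Apply Jensen's inequality, then $(\sum x_i)^\gamma\le\sum x_i^\gamma$, then Jensen's inequality again:

$$\Delta\le\frac1\gamma\log\sum_{A,B}m^{-\gamma(|A|+|B|)}\big(\mathbb Ew^{1+\gamma}\big)^{|A||B|}\le\frac{2k}\gamma\log\big(1+m^{-\gamma\zeta}\big).$$

Since $\gamma\zeta\log m\ge1/(2\zeta)$, we obtain $\Delta\le2k(2+\varepsilon)\zeta^{-1}e^{-1/(2\zeta)}=o(k)$.

*Step 2: the original law.* The variable $\log Z$ is a function of the $k^2$ independent arrays $G_{Q_p\times Q_q}$. Every block of $\Omega$ uses exactly one entry from each array, so replacing an array changes $\log Z$ by at most $\varepsilon$. The entropy inequality with $q=Z$ and bounded differences give

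$$\lambda(\Delta-\mathbb E\log Z)\le\Delta+\lambda^2k^2\varepsilon^2/8\qquad(\lambda>0).$$

Optimizing over $\lambda$ yields $-\mathbb E\log Z\le\varepsilon k\sqrt{\Delta/2}=o(kL)$.

*Step 3: the selected entries.* By symmetry the output is uniform on $\Omega$. Given the output $o_0$, the matrix therefore has density $W(o_0)/Z$. The relative entropy of this law from $\tilde P$ is $-\mathbb E[(W(o_0)/Z)\log Z]$. It does not depend on $o_0$, and averaging over $o_0$ shows that it equals $-\mathbb E\log Z$.

Let $v_e\in\mathcal W_\varepsilon$ be the density of $G_e$ given $o_0$. Relative entropy from a product law is at least the sum of the marginal relative entropies, so

$$\sum_{e\in o_0}\mathbb E[v_e\log(v_e/w)]=o(kL).$$

Taylor's theorem gives $x\log(x/y)-x+y\ge(x-y)^2/(2e^\varepsilon)$ for $0<x,y\le e^\varepsilon$. Hence

$$(\mu(v_e)-\mu(w))^2\le\mathbb E(v_e-w)^2\le2e^\varepsilon\,\mathbb E[v_e\log(v_e/w)].$$

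Averaging over $e\in o_0$ gives $(\mathbb E[\mathrm{Ave}]-\mu(w))^2=o(L/k)$. Finally $\mu(w)=F(r)\ge(1-3\zeta)V_{\rm all}$. □

**Lemma E.2** (Large budgets and small blocks). *Suppose $k\to\infty$ and $u:=\min\{\varepsilon,2L/k\}\to\infty$. For each fixed $\alpha\in(0,1)$, some $\varepsilon$-DP mechanism has $\mathbb E[\mathrm{Ave}]\ge((1-\alpha)^{3/2}-o(1))\sqrt{2u}$.*

*Proof.* Choose $\tau$ with $p:=\Pr[X>\tau]=e^{-(1-\alpha)u}$, so that $\tau\sim\sqrt{2(1-\alpha)u}$. Let $w=e^u$ above $\tau$ and $w=1$ elsewhere. Then $\mathcal M_w$ is $u$-DP.

Let $N$ count the blocks of $\Omega$ whose entries all exceed $\tau$. Since $k=o(L)$,

$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\sum_{A,B}m^{-|A|-|B|}p^{-|A||B|}\le\big(1+e^{(1-\alpha)L}/m\big)^{2k}\to1.$$

So whp $\sum_oW(o)\ge Ne^{uk^2}\ge\frac12|\Omega|e^{\alpha uk^2}$.

A block of average at most $(1-\alpha)\tau$ has $\sum_e(1-G_e/\tau)\ge\alpha k^2$. For $\tau\ge1$, the expected total weight of such blocks is therefore at most

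$$|\Omega|e^{-\alpha k^2}\big(\mathbb E[we^{1-X/\tau}]\big)^{k^2}\le|\Omega|e^{-\alpha k^2}(e^{\alpha u}+e^2)^{k^2}=o\big(|\Omega|e^{\alpha uk^2}\big).$$

By Markov's inequality, the output has $\mathrm{Ave}>(1-\alpha)\tau$ whp. Lemma C.1(b) at budget $u$ gives $\mathbb E[\mathrm{Ave}^2]\le4u+2$. By Cauchy–Schwarz, the failure event contributes $o(\sqrt u)$ to the expectation. □

*Proof of Theorem 4.2.* Theorem 4.1(a) gives the upper bound. For the lower bound we may pass to subsequences, so it suffices to treat the following cases.

*Bounded $\varepsilon$.* If $k\le L/D_\varepsilon$, then $V_{\rm on}=V_{\rm all}$ and Proposition 3.4 applies. Otherwise $V_{\rm all}\ge c\sqrt{L/k}$ by (10). Let $\varepsilon'=\min\{\varepsilon,L/\sqrt k\}$. When $\varepsilon'<\varepsilon$, we have $k\min\{\varepsilon',\varepsilon'^2\}/L=\min\{\sqrt k,L\}\to\infty$. So Lemma 2.4(c) gives $F_{\varepsilon'}(2L/k)\ge(1-o(1))V_{\rm all}$. Apply Lemma E.1 at budget $\varepsilon'$.

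*$\varepsilon\to\infty$ and $L/k$ bounded.* Apply the first case at a fixed budget $\varepsilon_0\ge1$. By Lemma 2.4(c), the resulting value is at least $(1-2e^{-\varepsilon_0k/(128L)}-o(1))V_{\rm all}$. Let $\varepsilon_0\to\infty$.

*$\varepsilon\to\infty$ and $L/k\to\infty$.* If $k\le L/D_\varepsilon$, Proposition 3.4 applies again. Otherwise $k>L/\varepsilon\to\infty$. Lemma 2.4(c) gives $V_{\rm all}\le\sqrt{2u}$. Apply Lemma E.2 and let $\alpha\to0$.

Finally, suppose $k\min\{1,\varepsilon\}\to\infty$. Theorem 4.1(b) and (13) give $\mathbb E(\mathrm{Ave}-V_{\rm all})_+=o(V_{\rm all})$ for every private mechanism. The whp statements follow as in (14). □

## F PROOF FOR ENTRIES WITH FINITE VARIANCE

*Proof of Theorem 5.1.* Let $X$ have the entry law. Fix $\alpha\in(0,1)$ and $\theta>0$, and let $\phi(x)=\max\{-\theta,\min\{\theta,x\}\}$. In Algorithm 1 take $w^{(s)}=1$ for $s<\alpha k$. For the other $s$ take $w^{(s)}\propto e^{\lambda_s\phi}$, with $\lambda_s=(1-\alpha)\sqrt{2L/s}$.

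All these weights lie in $\mathcal W_{\varepsilon'}$, where $\varepsilon'=2\theta\sqrt{2L/(\alpha k)}=o(\min\{1,\varepsilon\})$. Privacy follows as in Appendix B.2.

Since $\phi$ is bounded and $\lambda_s\to0$, uniformly over $s\ge\alpha k$ we have

$$\mu(w^{(s)})=(1+o(1))\lambda_s\,\mathbb E[X\phi(X)],\qquad D(w^{(s)})=(1+o(1))\tfrac12\lambda_s^2\operatorname{Var}\phi(X).$$

As $\operatorname{Var}\phi(X)\le1$, Lemma 3.1 applies at budget $\varepsilon'$ for large $n$. Summing over the steps gives

$$\mathbb E[\mathrm{Ave}]\ge(1-o(1))(1-\alpha)(1-\alpha^{3/2})\,\mathbb E[X\phi(X)]\,\eta_{\rm ALG}.$$

Since $\mathbb E[X\phi(X)]\to1$ as $\theta\to\infty$, this exceeds $(1-\xi/2)\eta_{\rm ALG}$ for small $\alpha$ and large $\theta$.

It remains to bound the variance. The conditional law of the sum earned by a step does not depend on the past, so the $2k$ sums are independent. Each step is $\varepsilon'$-DP. Condition on its choice and expose the chosen entries one at a time. Lemma C.1(a) uses only independence of the entries, so it applies here. It shows that each conditional mean is at most $e^{\varepsilon'}-1\le2\varepsilon'$ in absolute value, and each conditional variance is at most $e$.

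Splitting the sum of a step into its conditional means and a martingale bounds its second moment by $8k^2\varepsilon'^2+2ek=O(kL)$. Hence $\operatorname{Var}(\mathrm{Ave})=O(L/k^2)=o(\eta_{\rm ALG}^2)$, and Chebyshev's inequality completes the proof. □
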